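# The Memory Cost of Label Noise for Large Margin Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ noisy examples with Bayes error $\mathcal B$, a Support Vector Machine keeps a number of support vectors proportional to $\mathcal Bn$. Online and active algorithms try to manage with far fewer. How much does a learner really have to remember?

This paper gives a worst case answer when the Bayes classifier is a large margin hyperplane and labels are flipped with probability at most $\eta<1/2$. For fixed margin and $\eta$, a single pass kernel algorithm reaches excess error $\varepsilon$ while storing $O((1+\mathcal B/\varepsilon)\log(1/\varepsilon))$ examples. Conversely, for all $\delta>0$ and $A\ge1$ there is a constant margin for which the following holds in dimension $O(\log(1/\varepsilon))$, once $\varepsilon$ is small. Every algorithm that reaches excess error $\varepsilon$ with $M$ bits of working memory and $P$ passes in a fixed order over at most $\varepsilon^{-A}$ examples has $PM\ge\mathcal B/\varepsilon^{1-\delta}$. Thus no polynomial surplus of data can replace memory. When all labels are flipped at the same constant rate, the bound $PM\ge1/\varepsilon^{1-\delta}$ holds up to $1/\varepsilon^{2-\delta}$ examples, nearly the point where stochastic gradient descent succeeds.

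## 1. Introduction

Without label noise, a large margin problem can be learned with very little memory. The kernel Perceptron never holds more than $1/\gamma^2$ examples when the margin is $\gamma$. With noise, the number of support vectors of a Support Vector Machine (SVM) grows like $2\mathcal Bn$ (Steinwart, 2004).

Bordes, Ertekin, Weston and Bottou (2005) observed that their online algorithm LASVM reaches a comparable accuracy with many fewer support vectors when it selects its examples. They argued that a learner should inspect all the data and concentrate on an informative part, rather than settle for a random subset. Their Section 5.3 asks which law replaces the linear growth.

We study this question for the best possible algorithm. It may select and discard examples as it likes, and it may replace them with arbitrary summaries. We count what it holds during training. Up to logarithms and an arbitrarily small loss in the exponent, the worst case law for small constant margins is

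$$\text{memory}\;\approx\;1+\frac{\text{Bayes error}}{\text{excess error}},$$

even when the supply of examples exceeds what is statistically necessary by any prescribed polynomial factor. The best excess error that $n$ examples allow is of order $1/n$. Reaching it therefore takes memory of order $\mathcal Bn$, as in Steinwart's law.

- Section 2 defines the problems and the learners, and reviews earlier work.
- Section 3 gives a single pass kernel algorithm that attains the law. It shows that example selection saves a factor $\mathcal B$.
- Section 4 contains the main result: no sequential algorithm with few passes saves substantially more. It also treats uniform label noise.
- Section 5 discusses the scope of these results.
- The appendix proves the general memory bound on which Section 4 rests.

## 2. Sequential Learning with Noisy Labels

### 2.1 Large Margin Problems

Patterns $x$ belong to the unit ball of a Hilbert space, for instance the feature space of a kernel. Labels are $y=\pm1$. Throughout, $0<\gamma\le1$ and $0<\mathcal B\le\eta<1/2$.

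**Definition 1** *A distribution of examples is a $(\gamma,\eta,\mathcal B)$-problem if there is a unit vector $w$ such that $|w'x|\ge\gamma$ almost surely and, with $y^*(x)=\operatorname{sign}(w'x)$ and $\eta(x)=\Pr(y\neq y^*(x)\mid x)$,*

$$\eta(x)\le\eta,\qquad \mathbb E\,\eta(x)\le\mathcal B .$$

This is the bounded noise condition of Massart and Nédélec (2006), together with a margin. The Bayes classifier is $y^*$. The error rate of a classifier $\hat y$ exceeds that of $y^*$ by the *excess error*

$$\mathbb E\big[(1-2\eta(x))\,\mathbf 1\{\hat y(x)\ne y^*(x)\}\big].\tag{1}$$

### 2.2 Sequential Learners

**Definition 2** *A sequential learner with $n$ examples, $P\ge1$ epochs and $M\ge1$ bits has a state in $\{0,1\}^M$, with a fixed initial value. In each epoch it reads the same independent examples $z_1,\dots,z_n$ in the same order. Each new state is an arbitrary function of the old state, the current example, the epoch number, the position in the sequence, and a random string independent of the data. The output classifier is an arbitrary function of the last state and of the random string.*

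*The learner is $\varepsilon$-accurate on a problem if its excess error is at most $\varepsilon$ with probability at least $1/2$.*

Computation is free, and so is scratch memory used while processing one example. Kernel values between stored examples can be recomputed, so a cache of them is free as well.

With finite precision coefficients, this definition covers Budget Perceptrons, stochastic gradient methods, and LASVM with its finishing step. It also covers active selection among successive candidates from the stream. It does not cover random access to the training set, or reshuffling between epochs.

### 2.3 Earlier Work

**Sparse Kernel Classifiers** Algorithms on a budget (Dekel et al., 2008) and sparsification after training (Cotter et al., 2013) compare their error with the hinge loss of a reference classifier. Such guarantees do not approach the Bayes error under noise. Cesa-Bianchi et al. (2015) prove lower bounds for algorithms with restricted access to the kernel matrix. The learners considered here see the patterns themselves.

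**Memory Lower Bounds** The method of Raz (2017) and Garg et al. (2018) tolerates very long streams, and Lyu et al. (2023) extend it to a constant number of passes. These bounds do not exceed the product of the description lengths of an example and of a hypothesis, which is $O(\log^2(1/\varepsilon))$ in Section 4. Garg et al. (2021) obtain $\Omega(d^2/h)$ bits for learning parities in one pass from labels that are correct with probability $1/2+h$. That bound gains nothing at a constant noise rate. One pass learning with noisy labels is also the subject of a recent preprint (arXiv:2612.50783), whose arguments involve polynomials over finite fields.

The closest results concern the *needle problem* (Andoni et al., 2008). Detecting an element planted with frequency $\varepsilon$ in a uniform stream requires $PMn=\Omega(\varepsilon^{-2})$ (Lovett and Zhang, 2023, up to a logarithm; Braverman et al., 2024). This gives memory $1/\varepsilon$ when $n\approx1/\varepsilon$, but the bound decays with $n$ and vanishes at $n=\varepsilon^{-2}$. The bounds of Dagan and Shamir (2018) and Brown et al. (2022) also decay polynomially with the stream length. The bound of Section 4 keeps nearly its full strength for streams of any prescribed polynomial length.

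**Statistical Queries** Bounded noise is known to be hard for statistical query algorithms (Chen et al., 2020; Diakonikolas and Kane, 2022). For uniform noise and small margins, Diakonikolas et al. (2023) show that efficient algorithms of this type need a sample size quadratic in $1/\varepsilon$. Such algorithms cannot store individual examples, so these results do not say how many stored examples would remove the obstacle.

## 3. Selective Storage of Examples

### 3.1 A Committee of Perceptrons

The following algorithm runs a weighted vote (Littlestone and Warmuth, 1994) among Perceptrons that guess when they should update, as in Ben-David et al. (2009). The added ingredient is a test that discards most examples. Given $n\ge2$, set

$$\lambda=\tfrac12+\eta,\qquad D=\gamma^{-2}\ln(2n)+2,\qquad \tau=\min\Big\{\frac12,\ \frac{D}{\mathcal Bn}\Big\}.$$

A member of the committee is a vector $v$ with a weight. It predicts $v(x)=\operatorname{sign}(v'x)$, with $\operatorname{sign}(0)=+1$.

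**Selective Committee**

1. Start with the single member $v=0$, of weight 1 and generation 0.
2. For each example $(x,y)$, discard it if the members predicting $-y$ hold less than a fraction $\tau$ of the total weight. Otherwise:
   - Store $(x,y)$.
   - Multiply by $\lambda$ the weight of each member predicting $-y$.
   - Let each member $v$ of generation less than $\lfloor\gamma^{-2}\rfloor$ pass a fraction $1/n$ of its weight to a child $v-v(x)\,x$ of the next generation.
3. Output the weighted majority vote as it stood just before example $t$, where $t$ is drawn in advance, uniformly in $\{1,\dots,n\}$.

The committee is a function of the list of stored examples, so this list is the whole state. Every member is a kernel expansion on the list. The arithmetic cost is $n^{O(1/\gamma^2)}$, so the algorithm serves to establish the memory requirement and is not meant for practical use.

### 3.2 Accuracy and Memory

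**Theorem 3** *Let $C_\eta=16/(1-2\eta)^2$. On every $(\gamma,\eta,\mathcal B)$-problem, the Selective Committee has expected excess error at most $C_\eta D/n$ and stores at most $C_\eta(D+\mathcal Bn)$ examples in expectation.*

**Proof** We follow a *reference* member. It starts at $v=0$ and moves to its new child whenever it disagrees with $y^*$ on a stored pattern. These moves are Perceptron updates with the clean labels. There are at most $\lfloor\gamma^{-2}\rfloor$ of them (Novikoff, 1962), so the required child always exists.

Let $\Phi$ be the logarithm of the ratio of the total weight to the reference weight. It starts at zero and stays nonnegative. Let $q_t$ be the fraction of the weight that predicts $-y^*(x_t)$ when example $t$ arrives. Define

$$\xi_t=\begin{cases}\mathbf 1\{q_t\ge\tau\}\,\ln\big(1-(1-\lambda)q_t\big)&\text{if }y_t=y^*(x_t),\\[2pt] \mathbf 1\{1-q_t\ge\tau\}\,\ln\big(1+\tfrac{1-\lambda}{\lambda}q_t\big)&\text{otherwise.}\end{cases}$$

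A discarded example leaves $\Phi$ unchanged and has $\xi_t=0$. A stored example increases $\Phi$ by at most $\xi_t+2/n$ if the reference predicts $y^*(x_t)$, and by at most $\xi_t+\ln(n/\lambda)$ otherwise. Hence $0\le\sum_t\xi_t+D$.

Condition on $x_t$ and on the past. If $q_t\ge\tau$, the expectation of $\xi_t$ is at most

$$-(1-\lambda)\Big(1-\eta-\frac\eta\lambda\Big)q_t=-\frac{(1-2\eta)^2(1+\eta)}{2(1+2\eta)}\,q_t\le-\frac{(1-2\eta)^2}{4}\,q_t .$$

If $q_t<\tau$, it is at most $\eta(x_t)\tau$. Therefore

$$V:=\sum_t\mathbb E\big[q_t\mathbf 1\{q_t\ge\tau\}\big]\le\frac{4(D+\mathcal Bn\tau)}{(1-2\eta)^2}\le\frac{C_\eta D}{2}.$$

The vote can differ from $y^*(x_t)$ only if $q_t\ge1/2$. The expected excess error is thus at most $2V/n$.

In expectation, at most $\mathcal Bn$ examples have a flipped label, and at most $V/\tau\le V(2+\mathcal Bn/D)$ other examples are stored. The sum is at most $C_\eta(D+\mathcal Bn)$. ■

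**Corollary 4** *Fix $\gamma$ and $\eta$, and let $\varepsilon\le1/2$. There is a single epoch learner with $O(\varepsilon^{-1}\log(1/\varepsilon))$ examples and $O\big((1+\mathcal B/\varepsilon)\,d\log(1/\varepsilon)\big)$ bits that is $\varepsilon$-accurate on all $(\gamma,\eta,\mathcal B)$-problems in $\mathbb R^d$.*

**Proof** Round each pattern to a $\gamma/2$-net of the unit ball with at most $(1+4/\gamma)^d$ points. This preserves $y^*$ and yields a $(\gamma/2,\eta,\mathcal B)$-problem whose examples take $O(d)$ bits. Apply Theorem 3 with $n$ such that $C_\eta D/n\le\varepsilon/4$, and give up if more than $4C_\eta(D+\mathcal Bn)$ examples are stored. By Markov's inequality, each of the two kinds of failure has probability at most $1/4$. ■

## 4. The Memory Required by Label Noise

### 4.1 Main Result

**Theorem 5** *Fix $\eta\in(0,1/2)$, $\delta\in(0,1)$ and $A\ge1$. There are positive constants $\gamma$, $c$ and $\varepsilon_0$ such that the following holds for all $\varepsilon<\varepsilon_0$, all $\mathcal B\in(0,\eta]$ and all $d\ge c\log_2(1/\varepsilon)$. If a sequential learner with at most $\varepsilon^{-A}$ examples is $\varepsilon$-accurate on all $(\gamma,\eta,\mathcal B)$-problems in $\mathbb R^d$, then*

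$$PM\;\ge\;\frac{\mathcal B}{\varepsilon^{1-\delta}} .$$

*This remains true if accuracy is only required when the patterns lie in a certain set of at most $\varepsilon^{-c}$ points, known to the learner.*

The last assertion means that storing an example takes $O(\log(1/\varepsilon))$ bits. Applying the theorem with $\delta/2$ absorbs logarithmic factors and gives the following consequence.

**Corollary 6** *Suppose that the state of the learner consists of at most $S\ge1$ examples and $O(S)$ numbers of $\log^{O(1)}(1/\varepsilon)$ bits. Then Theorem 5 holds, with other constants, with the conclusion $PS\ge\mathcal B/\varepsilon^{1-\delta}$.*

The corollary applies to every kernel and to every rule for inserting and removing support vectors.

### 4.2 A Bound for Sequential Tests

The proof hides the problem among many perturbations of one reference distribution. Let $\mathcal U$ and $\mathcal Z$ be finite sets. For functions on $\mathcal U$, let $\langle a,a'\rangle$ be the average of $a(u)a'(u)$ over $\mathcal U$, and let $\|a\|^2=\langle a,a\rangle$. Consider probability distributions $Q_0$ and $Q_u$ on $\mathcal Z$ related by

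$$Q_u(z)=\big(1+\ell_z(u)\big)\,Q_0(z),\qquad u\in\mathcal U .$$

Each example $z$ thus defines a function $\ell_z$ on $\mathcal U$.

**Theorem 7** *Let $n\ge2$ and $r\ge1$ be integers, $1\le G\le n$, $\chi>0$, and $\sigma=n^{-7r-15}$. Assume that $-1\le\ell_z(u)\le G$ and that, for independent examples drawn from $Q_0$,*

*(a) $\mathbb E\langle a,\ell_z\rangle^2\le\sigma$ for every $a:\mathcal U\to[-1,1]$;*

*(b) $\Pr\big(\langle1,|\ell_{z_1}\cdots\ell_{z_j}|\rangle>\chi^j\big)\le\sigma$ for $1\le j\le2r$.*

*Consider a deterministic sequential learner with $n$ examples such that $\rho=\sqrt{8GPM\chi}$ satisfies $\rho\le1/2$ and $\rho^r\le n^{-2}$. Then the total variation distance between the laws of its last state under $Q_u$ and under $Q_0$, averaged over $u$, is at most $2\rho+6/n$.*

Condition (a) says that a fresh example is almost never relevant to a set of hypotheses chosen in advance. Condition (b) says that each example concerns a fraction $\chi$ of the hypotheses, and that a few examples concern nearly independent fractions. The theorem then requires $PM$ to be nearly $1/\chi$. The proof is in the appendix.

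### 4.3 The Hard Problems

The construction uses a base noise rate $\eta_0\in(0,1/2)$, a weight $\mu\in(0,1]$, a small constant $\beta$, a large constant integer $b$, and an integer $k$ that tends to infinity. Let $G=1/\eta_0$, $p_+=\eta_0$ and $p_-=1-\eta_0$. Let $H$ denote the binary entropy. We assume $\beta<1/2$ and $\beta+H(\beta)\le1/8$.

**Removing the Low Degrees** In the cube $\{\pm1\}^k$, let $o=(1,\dots,1)$, and let $\mathcal N$ be the set of points with at most $\beta k$ negative coordinates. Let $\Lambda$ be the orthogonal projection onto the polynomials of degree at most $\beta k$. This space has dimension $|\mathcal N|\le2^{H(\beta)k}$. If $g$ vanishes outside $\mathcal N$, each of its Fourier coefficients is at most $|\mathcal N|2^{-k}\|g\|_\infty$ in absolute value. Hence

$$\|\Lambda g\|_\infty\le\kappa\|g\|_\infty,\qquad\kappa=|\mathcal N|^22^{-k}.$$

We take $k$ large enough that $2\kappa G\le1/3$.

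For $y=\pm1$, let $g_y$ equal $p_{-y}/p_y-1$ at $o$, equal $-1$ on the rest of $\mathcal N$, and vanish elsewhere. The map $\psi\mapsto\Lambda(g_y+\psi\mathbf 1_{\mathcal N})$ is a contraction for the supremum norm. Its fixed point $\psi_y$ satisfies $\|\psi_y\|_\infty\le2\kappa G$. The function $h_y=g_y+\psi_y\mathbf 1_{\mathcal N}-\psi_y$ then satisfies

$$\Lambda h_y=0,\qquad h_y=g_y\ \text{ on }\mathcal N,\qquad |h_y|\le2\kappa G\ \text{ outside }\mathcal N .\tag{2}$$

In particular, $h_y$ has mean zero and $-1\le h_y\le G$.

**Hiding the Coordinates** A pattern is an array $x\in\{\pm1\}^{k\times b}$. A hypothesis $u\in\mathcal U=\{1,\dots,b\}^k$ selects one entry in each row, which gives $x_u\in\{\pm1\}^k$. This way of hiding a function without low degrees is the pattern matrix construction of Sherstov (2011). Cancelling low moments is also the basis of the statistical query bounds of Diakonikolas and Kane (2022).

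Let $\nu$ be the uniform distribution on arrays. With probability $\mu$, the distribution $Q_0$ draws $x$ from $\nu$ and, independently, draws the label $y$ with probability $p_y$. Otherwise it returns the blank example $(0,-1)$. We set

$$\ell_{(x,y)}(u)=h_y(x_u),$$

and $\ell=0$ for the blank example. By (2), each $Q_u$ is a probability distribution.

Write $C_u=\{x:x_u=o\}$ and $N_u=\{x:x_u\in\mathcal N\}$. Under $Q_u$, a non blank example behaves as follows.

- On $C_u$, the density of $x$ with respect to $\nu$ is 1, and $y=-1$ with probability $\eta_0$.
- On $N_u\setminus C_u$, the density is 0.
- Outside $N_u$, the density is at least $2/3$, and $y=+1$ with probability at most $2\eta_0$.

**The Margin** Embed patterns in the unit ball of $\mathbb R^{kb+1}$ by $x\mapsto(x/\sqrt{kb},\,1)/\sqrt2$. The function

$$\frac1k\sum_{i=1}^k(x_u)_i-(1-\beta)$$

is linear in the embedded pattern, with a weight vector of norm at most $2\sqrt b$. It equals $\beta$ on $C_u$. It is at most $-\beta$ outside $N_u$ and on the blank pattern. Consequently, when $\eta_0=\eta/2$,

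$$Q_u\text{ is a }(\gamma,\eta,\mu\eta)\text{-problem with }\gamma=\frac{\beta}{2\sqrt b}.\tag{3}$$

This margin does not depend on $k$.

### 4.4 Proof of the Main Result

Call $u$ and $u'$ *close* if they agree in more than $\beta k$ rows. The fraction of hypotheses close to a given one is at most $s=2^kb^{-\beta k}$.

Let $X$ be the set of arrays on which a classifier predicts $+1$. We say that the classifier *fits* $u$ if

$$\nu(C_u\setminus X)+\nu(X\setminus N_u)\le2^{-k}/4 .$$

**Proposition 8** *For large $k$, any classifier fits at most a fraction $s$ of the hypotheses.*

**Proof** Suppose that it fits two hypotheses $u$ and $u'$ that are not close. Given $x\in C_u$, the vector $x_{u'}$ takes each value with probability at most $2^{-(1-\beta)k}$. Hence $\nu(C_u\cap N_{u'})\le2^{-k}|\mathcal N|2^{-(1-\beta)k}<2^{-k}/2$ for large $k$. We obtain the contradiction

$$2^{-k}=\nu(C_u)\le\nu(C_u\setminus X)+\nu(X\setminus N_{u'})+\nu(C_u\cap N_{u'})<2^{-k}.\qquad■$$

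**Proposition 9** *Fix $\eta_0$, $\beta$, $r$ and $J>0$. There is $b$ such that, for all large $k$ and all $\mu$, we have $s\le2^{-Jk}$, and conditions (a) and (b) hold with $2^{-Jk}$ in place of $\sigma$ and with $\chi=3G\kappa\,2^{2\beta k}$.*

**Proof** Suppose that $u$ and $u'$ are not close, and condition on the entries of $x$ that both select. Then $x_u$ and $x_{u'}$ are independent. Moreover $h_y(x_u)$ has conditional mean zero, because $\Lambda h_y=0$. Thus $\mathbb E[\ell_z(u)\ell_z(u')]=0$. For close pairs, this expectation is at most $G^2$ in absolute value. It follows that $\mathbb E\langle a,\ell_z\rangle^2\le G^2s$, which is at most $2^{-Jk}$ when $b$ is large.

For condition (b), the product vanishes if any example is blank. Otherwise we have $j$ independent uniform arrays $x^1,\dots,x^j$. At each position they display a word in $\{\pm1\}^j$. Call a row *balanced* if no word occupies more than a fraction $2^{\beta-j}$ of its $b$ positions.

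By the law of large numbers, a row is unbalanced with probability at most $\zeta(b)$ for all $j\le2r$, where $\zeta(b)\to0$ as $b\to\infty$. The rows are independent. More than $\beta k$ of them are therefore unbalanced with probability at most $2^k\zeta(b)^{\beta k}$, which is at most $2^{-Jk}$ when $b$ is large.

Suppose that at most $\beta k$ rows are unbalanced. For uniform $u$, the tuple $(x^1_u,\dots,x^j_u)$ takes each value with probability at most

$$2^{\beta k}\,2^{j\beta k}\,2^{-jk}\le\big(2^{2\beta k}2^{-k}\big)^j .$$

By (2), the mean of $|h_y|$ over the cube is at most $G|\mathcal N|2^{-k}+2\kappa G\le3G\kappa$. Hence $\langle1,|\ell_{z_1}\cdots\ell_{z_j}|\rangle\le\chi^j$. ■

**Proposition 10** *Fix $\eta_0$, $\delta'\in(0,1)$ and an integer $A'\ge1$. Choose $\beta\in(0,1/2)$ with $\beta+H(\beta)\le\delta'/8$. There is $b$ such that the following holds for all large $k$ and all $\mu$. Draw $u$ uniformly and run on $Q_u$ a sequential learner with at most $2^{A'k}$ examples and $PM\le2^{(1-\delta')k}$. Its output fits $u$ with probability at most $1/8$.*

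**Proof** It suffices to treat each value of the random string. Since a learner can ignore extra examples, we may take $n=2^{A'k}$. Let $r=\lceil8A'/\delta'\rceil$ and apply Proposition 9 with $J=A'(7r+15)$.

We have $\chi\le3G\,2^{-(1-\delta'/4)k}$. For large $k$, this gives

$$\rho^2=8GPM\chi\le24G^22^{-3\delta'k/4}\le2^{-\delta'k/2}.$$

Then $G\le n$, $\rho\le1/2$ and $\rho^r\le n^{-2}$, so Theorem 7 applies.

Under $Q_0$ the output is independent of $u$, and it fits $u$ with probability at most $s$ by Proposition 8. Under $Q_u$ this probability is at most $s+2\rho+6/n$, which tends to zero. ■

**Proof of Theorem 5** Since $PM\ge1$, we may assume that $\mathcal B/\varepsilon>\varepsilon^{-\delta}$. Set $\eta_0=\eta/2$, $\mu=\mathcal B/\eta$, $\delta'=\delta/2$ and $A'=\lceil2A/\delta\rceil$. Take $\beta$ and $b$ from Proposition 10, $\gamma$ from (3), and $c=b+1$. Let $k$ be the largest integer such that

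$$\varepsilon\le(1-2\eta)\,\mu\,2^{-k}/8.\tag{4}$$

Then $(1-2\eta)\mathcal B/(16\varepsilon)\le2^k\le1/\varepsilon$. For small $\varepsilon$ this implies $2^k\ge\varepsilon^{-\delta/2}$, so $k$ is large and $\varepsilon^{-A}\le2^{A'k}$.

Each $Q_u$ is a $(\gamma,\eta,\mathcal B)$-problem in dimension $kb+1\le c\log_2(1/\varepsilon)$. These problems use $2^{kb}+1\le\varepsilon^{-c}$ patterns in all. By (1), (4) and the density bounds of Section 4.3, a classifier with excess error at most $\varepsilon$ on $Q_u$ fits $u$.

An accurate learner therefore fits $u$ with probability at least $1/2$. Proposition 10 gives, for small $\varepsilon$,

$$PM>2^{(1-\delta/2)k}\ge\frac{(1-2\eta)\mathcal B}{16\,\varepsilon}\,\varepsilon^{\delta/2}\ge\frac{\mathcal B}{\varepsilon^{1-\delta}}.\qquad■$$

### 4.5 Uniform Label Noise

The noise is *uniform* when $\eta(x)=\eta$ for all $x$. This is the usual form of artificial label noise in experiments.

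Here a large enough sample does replace memory, by a known argument (Natarajan et al., 2013). Let $g(x,y)$ be a subgradient of the hinge loss at the current weight vector. The vector

$$\frac{(1-\eta)\,g(x,y)-\eta\,g(x,-y)}{1-2\eta}$$

is an unbiased estimate of $g(x,y^*(x))$. The clean hinge loss vanishes at $w/\gamma$. For fixed $\gamma$ and $\eta$, projected stochastic gradient descent is therefore $\varepsilon$-accurate with $O(\varepsilon^{-2})$ examples. It stores one weight vector, with logarithmic precision.

In logarithmic dimension we thus have two learners. Up to logarithms, one uses $1/\varepsilon$ examples and $1/\varepsilon$ bits, and the other uses $1/\varepsilon^2$ examples and constant memory. One might expect a gradual tradeoff between them. The next theorem excludes this.

**Theorem 11** *Fix $\eta\in(0,1/2)$ and $\delta\in(0,1)$. There are positive constants $\gamma$, $c$ and $\varepsilon_0$ such that the following holds for $\varepsilon<\varepsilon_0$ and $d\ge c\log_2(1/\varepsilon)$. If a sequential learner is $\varepsilon$-accurate on all problems in $\mathbb R^d$ with margin $\gamma$ and uniform noise $\eta$, then*

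$$n\ge\frac1{\varepsilon^{2-\delta}}\qquad\text{or}\qquad PM\ge\frac1{\varepsilon^{1-\delta}} .$$

**Proof** Suppose that both inequalities fail. Use Proposition 10 with $\eta_0=\eta$, $\mu=1$, $\delta'=\delta/2$ and $A'=2$, and define $k$ by (4). Then $2^k$ is within a constant factor of $1/\varepsilon$, so the proposition applies for small $\varepsilon$.

Define the distribution

$$Q'_u(x,y)=\frac{\big(1+g_y(x_u)\big)\,Q_0(x,y)}{Z},\qquad Z=1-(|\mathcal N|-1)2^{-k}.$$

Its patterns are uniform outside $N_u\setminus C_u$. It has margin $\gamma=\beta/(2\sqrt b)$ and uniform noise $\eta$. As before, excess error at most $\varepsilon$ on $Q'_u$ implies fitting $u$.

The distributions $Q_u$ and $Q'_u$ have the same support, on which $|Q_u/Q'_u-1|\le3G\kappa$ by (2). Their Kullback–Leibler divergence is thus at most $9G^2\kappa^2$. Since $4H(\beta)\le\delta/4$, we have $n\kappa^2=O(2^{-3\delta k/4})$. By Pinsker's inequality, the laws of the two training sets are within total variation distance $1/8$ for small $\varepsilon$.

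For uniform $u$, the learner run on $Q'_u$ therefore fits $u$ with probability at most $1/4$. This contradicts its accuracy. ■

## 5. Discussion

### 5.1 Significance for Example Selection

Consider a bounded number of epochs, and fix $\delta$ and $A>1$. In the dimension and with the margin given by Theorem 5, the least memory $M^*$ that reaches excess error $\varepsilon$ from at most $\varepsilon^{-A}$ examples satisfies

$$\Omega\big(\mathcal B/\varepsilon^{1-\delta}\big)\;\le\;M^*\;\le\;O\big((1+\mathcal B/\varepsilon)\log^2(1/\varepsilon)\big).$$

Storing a random sample would take about $1/\varepsilon$ examples. Selection gains a factor $\mathcal B$, which is considerable on clean data. Subject to the loss in the exponent, this is all that it can gain in the worst case. When $\mathcal B$ is a constant, a learner that fills its memory with the first examples and ignores the rest of the stream is nearly optimal.

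For smooth parametric losses, one pass of a stochastic gradient method can match the asymptotic accuracy of batch training (Bottou and LeCun, 2005). Theorem 11 shows that this fails for the classification error, even with uniform noise and a constant margin. Storing the data gives excess error $O(\log n/n)$. With polylogarithmic memory and a small enough constant margin, the exponent cannot be kept above $1/2$ by any fixed amount.

### 5.2 Scope and Open Questions

- The lower bounds concern the peak memory during training. The final classifier can be small, since a Perceptron trained on clean labels has at most $1/\gamma^2$ support vectors. Memory is needed to find out which apparent mistakes are real.
- The bounds are worst case statements. They leave open the behavior of LASVM on particular data sets, and of any learner on distributions with more structure.
- The margin and the dimension constant depend on $A$ and $\delta$. Some limit on $n$ is unavoidable. For fixed $\gamma$ and $c$, a net of hyperplanes has $\varepsilon^{-O(1)}$ elements, and a long enough stream allows testing them one at a time with polylogarithmic memory. The best exponents for a given margin remain unknown.
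- The proof uses the same order of examples in all epochs. Whether reshuffling helps is open, and so is the right dependence on $P$ when $P$ is large.

## 6. Conclusion

In the worst case over large margin problems with bounded label noise, a learner making few sequential passes must remember about $\mathcal B/\varepsilon$ examples to come within $\varepsilon$ of the Bayes error. A single pass kernel algorithm attains this amount up to a logarithm. For small enough constant margins, neither other summaries of the data nor a polynomially longer stream improves the exponent by any prescribed amount. At the optimal accuracy, the growth like $\mathcal Bn$ observed for SVMs is thus a property of the learning problem itself.

## Appendix A. Sequential Tests with Bounded Memory

This appendix proves Theorem 7. All probabilities and expectations refer to independent examples drawn from $Q_0$. We write $\ell_i$ for $\ell_{z_i}$ and set $m=2PM$, so that $\rho^2=4Gm\chi$.

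We first write the likelihood ratio of the memory contents as a sum of contributions, one per example. A test function determined by the memory can correlate with at most $m$ of them. Expanding these contributions again produces a tree with at most $m$ children per node, and each level gains a factor $\chi$.

Truncating likelihood ratios is an idea taken from Raz (2017). The independence property below is the rectangle property of communication protocols.

### A.1 Records and Truncated Likelihood Ratios

For $0\le i\le n$, the *record* $R_i$ lists the state at the end of each epoch, and the state after $i$ examples in each epoch. It takes at most $2^m$ values.

**Proposition 12** *Given $R_i$, the sequences $(z_1,\dots,z_i)$ and $(z_{i+1},\dots,z_n)$ are independent.*

**Proof** A value of $R_i$ prescribes a starting state, an intermediate state and a final state for each epoch. By induction on the epochs, this value occurs exactly when two conditions hold. The first $i$ examples must lead from each starting state to the corresponding intermediate state. The other examples must lead from each intermediate state to the corresponding final state. This is a product event. ■

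Let $\mathcal F_i$ be the $\sigma$-field generated by $R_i,z_{i+1},\dots,z_n$. Since $R_i$ is a function of $R_{i-1}$ and $z_i$, we have $\mathcal F_0\supset\mathcal F_1\supset\dots\supset\mathcal F_n$. Define nonnegative random functions on $\mathcal U$ by $f_0=1$ and

$$F_i=\mathbb E\big[f_{i-1}(1+\ell_i)\mid\mathcal F_i\big],\qquad f_i=\min\{F_i,n^2\},\qquad e_i=F_i-f_i .$$

**Proposition 13** *The functions $F_i$ and $f_i$ are determined by $R_i$. The value $f_n(u)$ is at most the likelihood ratio of $R_n$ under $Q_u$ with respect to $Q_0$. For every $\mathcal F_t$-measurable random function $a$ on $\mathcal U$,*

$$\mathbb E\langle a,f_t\rangle=\mathbb E\langle a,1\rangle+\sum_{i=1}^t\mathbb E\langle a\ell_i,f_{i-1}\rangle-\sum_{i=1}^t\mathbb E\langle a,e_i\rangle.\tag{5}$$

**Proof** The record $R_{i-1}$ is a function of $R_i$ and $z_1,\dots,z_{i-1}$. By induction, $f_{i-1}(1+\ell_i)$ is a function of $R_i$ and $z_1,\dots,z_i$. The first assertion follows from Proposition 12.

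Let $L_i=\mathbb E\big[\prod_{j\le i}(1+\ell_j)\mid\mathcal F_i\big]$, so that $L_n$ is the likelihood ratio of $R_n$. Since $\ell_i$ is $\mathcal F_{i-1}$-measurable, $L_i=\mathbb E[L_{i-1}(1+\ell_i)\mid\mathcal F_i]$. Induction gives $f_i\le L_i$.

Finally, $a$ is $\mathcal F_i$-measurable for every $i\le t$. Hence $\mathbb E\langle a,f_i+e_i\rangle=\mathbb E\langle a,f_{i-1}(1+\ell_i)\rangle$. Summing over $i$ gives (5). ■

### A.2 The Tree of Large Contributions

Fix $t\le n$ and a random function $a:\mathcal U\to[0,1]$ determined by $R_t$. Let $\theta=n^{-r-3}$.

A *chain* is a sequence $T=(i_1>\dots>i_j)$ in $\{1,\dots,t\}$, of length $j\le r$. We also view it as a set. Its last index is $i(T)=i_j$, with $i(\emptyset)=t+1$. Write

$$\varphi_T=\prod_{i\in T}|\ell_i| .$$

We build a random tree of chains rooted at $\emptyset$. The children of a node $T$ of length less than $r$ are the chains $(T,i)$ such that

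$$i<i(T)\qquad\text{and}\qquad|\langle a\varphi_T\ell_i,f_{i-1}\rangle|>\theta.\tag{6}$$

Let $\mathcal T_j$ be the set of nodes of length $j$. For a fixed chain $T$ of length $j$, the function $\mathbf 1\{T\in\mathcal T_j\}\,a\varphi_T$ is $\mathcal F_{i(T)-1}$-measurable.

Call the outcome *regular* if every node has at most $m$ children and

$$\langle1,\varphi_I\rangle\le\chi^{|I|}\qquad\text{for all }I\subset\{1,\dots,n\}\text{ with }|I|\le2r.\tag{7}$$

**Proposition 14** *The outcome is irregular with probability at most $2\sigma n^{5r+9}$.*

**Proof** By condition (b), property (7) fails with probability at most $\sigma n^{2r}$.

Fix a chain $T$ of length less than $r$ and a possible value $R$ of $R_t$. The value $R$ determines a function $a^R$ and the starting state of each epoch. Running all epochs from these states on $z_1,\dots,z_{i-1}$, and keeping the final states listed in $R$, gives a simulated value of $R_{i-1}$. Let $f^R_{i-1}$ be the corresponding value of $f_{i-1}$, or zero if this simulated record is impossible.

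The function $f^R_{i-1}$ depends only on $z_1,\dots,z_{i-1}$. On the event $R_t=R$, we have $a=a^R$ and $f_{i-1}=f^R_{i-1}$.

Condition on the examples indexed by $T$, and let $i<i(T)$. The function $a^R\varphi_Tf^R_{i-1}$ is then determined by $z_1,\dots,z_{i-1}$, and is bounded by $G^{r-1}n^2\le n^{r+1}$. By condition (a) and Markov's inequality, the event

$$|\langle a^R\varphi_Tf^R_{i-1},\ell_i\rangle|>\theta$$

has probability at most $q=\sigma n^{4r+8}$ given $z_1,\dots,z_{i-1}$. By successive conditioning, it occurs for at least $m+1$ indices with probability at most $(nq)^{m+1}$.

There are at most $n^r$ chains $T$ and $2^m$ values $R$. Since $nq\le1/2$, some node has more than $m$ children with probability at most

$$n^r\,2^m(nq)^{m+1}\le n^{r+1}q=\sigma n^{5r+9}.\qquad■$$

**Proposition 15** *For a regular outcome and $1\le j\le r$, we have $\big\|\sum_{T\in\mathcal T_j}\varphi_T\big\|\le\rho^j$.*

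**Proof** Consider $T,T'\in\mathcal T_j$ with intersection $I$. By (7),

$$\langle\varphi_T,\varphi_{T'}\rangle\le G^{|I|}\langle1,\varphi_{T\cup T'}\rangle\le G^j\chi^{2j-|I|}.$$

There are at most $m^j$ choices of $T$, and then at most $2^j$ choices of $I\subset T$.

To specify a node $T'$ containing $I$, first choose the positions occupied by $I$, in at most $2^j$ ways. The indices at these positions are then determined, because chains are decreasing. Descending from the root, each other position offers at most $m$ choices. There are thus at most $2^jm^{j-|I|}$ such nodes.

Since $m\chi\le1$, the squared norm is at most

$$m^j4^jG^j\chi^j\max_I\,(m\chi)^{j-|I|}\le\rho^{2j}.\qquad■$$

**Proposition 16** *For every $t$ and every $a:\mathcal U\to[0,1]$ determined by $R_t$,*

$$\sum_{i=1}^t\mathbb E|\langle a\ell_i,f_{i-1}\rangle|\le2\rho\,\mathbb E\|a\|+3n^{-2}.$$

**Proof** Define

$$X_j=\sum_{T\in\mathcal T_j}\langle a\varphi_T,1\rangle,\qquad Y_j=\sum_{T\in\mathcal T_j}\langle a\varphi_T,f_{i(T)-1}\rangle,\qquad\Delta_j=\sum_{T\in\mathcal T_j}\ \sum_{i<i(T)}|\langle a\varphi_T\ell_i,f_{i-1}\rangle| .$$

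We must bound $\mathbb E\Delta_0$.

Let $j<r$. The sum $\Delta_j$ has at most $n^{j+1}$ terms. By (6), a term larger than $\theta$ corresponds to a child $(T,i)$, and it is at most $\langle a\varphi_{(T,i)},f_{i-1}\rangle$. Therefore

$$\Delta_j\le n^{j+1}\theta+Y_{j+1}.$$

Next, for each fixed chain $T$ of length $j$, apply (5) at time $i(T)-1$ to the function $\mathbf 1\{T\in\mathcal T_j\}\,a\varphi_T$. This function is nonnegative, so the terms involving $e_i$ can be dropped. Summing over $T$ gives

$$\mathbb EY_j\le\mathbb EX_j+\mathbb E\Delta_j .$$

Alternating these two inequalities yields

$$\mathbb E\Delta_0\le2n^r\theta+\mathbb EW,\qquad W=X_1+\dots+X_{r-1}+Y_r .$$

The first term is $2n^{-3}\le n^{-2}$.

For a regular outcome, Proposition 15 gives $X_j\le\rho^j\|a\|$. Property (7) gives $Y_r\le n^2(m\chi)^r\le n^2\rho^{2r}\le n^{-2}$. Hence $W\le2\rho\|a\|+n^{-2}$.

For any outcome, $W\le n^2\sum_{j=1}^r(nG)^j\le2n^{2r+2}$. By Proposition 14, irregular outcomes contribute at most $4\sigma n^{7r+11}\le n^{-2}$ to $\mathbb EW$. ■

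### A.3 Proof of Theorem 7

We first show that truncation removes little mass. Let $a$ be the indicator of $\{u:F_t(u)>n^2\}$, which is determined by $R_t$. Let $\alpha=\mathbb E\langle a,1\rangle$, so that $\alpha\le1$ and $\mathbb E\|a\|\le\sqrt\alpha$.

Move the term $\mathbb E\langle a,e_t\rangle$ to the left side of (5), and drop the other terms involving $e_i$. Proposition 16 gives

$$\mathbb E\langle a,F_t\rangle\le\alpha+2\rho\sqrt\alpha+3n^{-2}\le2\sqrt\alpha+3n^{-2}.$$

Consequently,

$$\mathbb E\langle1,e_t\rangle=\mathbb E\langle a,F_t\rangle-n^2\alpha\le\big(2\sqrt\alpha-n^2\alpha\big)+3n^{-2}\le4n^{-2}.\tag{8}$$

Now let $a$ be the indicator of $\{u:f_n(u)<1\}$, which is determined by $R_n$. By (5), Proposition 16 and (8),

$$\mathbb E\langle1,(1-f_n)_+\rangle=\mathbb E\langle a,1-f_n\rangle\le2\rho+3n^{-2}+4n^{-1}\le2\rho+6/n .$$

The total variation distance between the two laws of $R_n$, averaged over $u$, equals $\mathbb E\langle1,(1-L_n)_+\rangle$. Since $f_n\le L_n$, it obeys the same bound. The last state of the learner is part of $R_n$, so the theorem follows. ■
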